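# The Evaluation Complexity of Hausdorff Matching of Compact Sets by Convex Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Llanas and Sainz reduced Hausdorff matching by boxes, balls and rigid motions to Lipschitz optimization, which uses on the order of $\epsilon^{-D}$ distance evaluations for accuracy $\epsilon$ and $D$ parameters. We determine how far this count can be lowered when the models are convex and the target is an arbitrary compact subset of the unit ball of $R^N$ ($N\ge2$ fixed), accessed only through its Hausdorff distances to members of the family. For the rigid motions of a convex body, with parameters counted modulo its symmetries, the order $\epsilon^{-D}$ is optimal. For balls, axis-parallel boxes and the similar copies of a convex body, with all single points admitted as members, the optimal order is $\epsilon^{-(D-2)}$. In $R^3$ the exponents for balls, boxes and rigid motions of a convex polyhedron are therefore 2, 4 and 6. The upper bounds are deterministic. The lower bounds hold for randomized algorithms and for finite targets of bounded cardinality. We count evaluations, not running time.

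**Key words:** Cap covering, Evaluation complexity, Hausdorff matching, Lipschitz optimization, Lower bounds

## 1. Introduction

In inspection and recognition tasks, a measured object is compared with a family of simple models. The models are often convex, while the measured object, typically a cloud of points, is not. This paper asks how many comparisons are needed to find a nearly best model.

For nonempty compact sets $K,G\subset R^N$, put

$$h(K,G)\equiv\max_{x\in K}d(x,G),\qquad H(K,G)\equiv\max\{h(K,G),h(G,K)\}.$$

Given a target $K$, a family $\mathcal F$ and $\epsilon>0$, we seek $G\in\mathcal F$ with

$$H(K,G)\le\inf_{G'\in\mathcal F}H(K,G')+\epsilon. \tag{1}$$

The closest earlier results are the following.

- Global search
  - Llanas and Sainz [11] show that $H(K,G)$ is a Lipschitz function of the parameters of $G$ for boxes, balls and rigid motions in $R^3$. On a bounded search domain, Lipschitz optimization [9] then solves (1) with $O(\epsilon^{-6})$, $O(\epsilon^{-4})$ and $O(\epsilon^{-6})$ evaluations, respectively.
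  - Oles et al. [14] give a multiscale search over isometries. Its worst-case bound in $R^3$ is again $O(\epsilon^{-6})$ evaluations.
  - For least squares registration, Dym and Kovalsky [5] lower the bound $O(\epsilon^{-D})$ to $O(\epsilon^{-D/2})$. One might hope for a similar gain with the Hausdorff distance.
- Convex targets
  - Special methods are known for circles [8], axis-parallel boxes [17] and homothetic polytopes [10].
- Lower bounds
  - The order $\epsilon^{-D}$ is optimal over all Lipschitz functions of $D$ variables [13]. The proof hides a small well in a constant function. We use the same counting principle, but a Hausdorff objective cannot be perturbed at will.
  - Rucklidge [15] gives lower bounds on the combinatorial complexity of the graph of the objective.
  - Conditional lower bounds on the time for matching under translation, in terms of the number of points, appear in [1, 3].

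We study four families in $R^N$, where $K_0$ is a fixed convex body. The first three are those of [11].

- ($\mathcal A$) Axis-parallel boxes, with edge lengths $\ge0$.
- ($\mathcal B$) Closed balls, with radius $\ge0$.
- ($\mathcal C$) Images of $K_0$ under rigid motions.
- ($\mathcal S$) Similar copies of $K_0$, with ratio $\ge0$.

For each of them we find, up to a constant factor, the worst-case number of values of $H$ needed to solve (1) when nothing is known about $K$ except that it lies in the unit ball. For $N=3$ the results are as follows.

| Family | Parameters | Evaluations |
|---|---|---|
| Balls of a fixed positive radius | 3 | $\Theta(\epsilon^{-3})$ |
| All balls | 4 | $\Theta(\epsilon^{-2})$ |
| Axis-parallel boxes | 6 | $\Theta(\epsilon^{-4})$ |
| Rigid motions of a convex polyhedron | 6 | $\Theta(\epsilon^{-6})$ |
| Similar copies of a convex polyhedron | 7 | $\Theta(\epsilon^{-5})$ |

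In this model, the reduction of [11] is optimal for rigid motions. For balls and boxes it can be improved by a factor of order $\epsilon^{-2}$, and no more. The table also shows that letting the size of the model vary adds a parameter and yet lowers the exponent by one.

Section 2 fixes the model of computation. Section 3 gives the algorithm for families closed under scaling. Section 4 constructs finite sets with movable obstacles that most evaluations cannot detect. Section 5 uses them to prove the lower bounds, and Section 6 collects the results family by family.

Throughout, $N\ge2$ is fixed and $B$ is the closed Euclidean unit ball. Compact sets are nonempty, and a convex body is a compact convex set with interior points. The support function of $K$ is $\sigma_K(u)\equiv\max_{x\in K}x\cdot u$.

## 2. Hausdorff Matching and Evaluation Complexity

An algorithm knows $\mathcal F$ and $\epsilon$, but not the compact target $K\subset B$. It adaptively chooses members $G\in\mathcal F$, receives the exact values $H(K,G)$, and finally outputs a member of $\mathcal F$. All other computation is free.

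We denote by $Q(\mathcal F,\epsilon)$ the least $Q$ such that some deterministic algorithm solves (1) for every target with at most $Q$ evaluations. We define $Q^{\rm r}(\mathcal F,\epsilon)$ likewise for randomized algorithms that succeed on every target with probability at least $2/3$. Clearly $Q^{\rm r}\le Q$.

LEMMA 1. *Let $K$ be compact, $G$ compact and convex, and $\delta\ge0$. Then*

$$h(K,G)=\max\Big\{0,\ \max_{\|u\|=1}\big(\sigma_K(u)-\sigma_G(u)\big)\Big\}. \tag{2}$$

*Moreover, $\max\{\delta,H(K,G)\}$ depends on $K$ only through $\operatorname{conv}K$ and $K+\delta B$.*

*Proof.* For $t\ge0$, the inclusion $K\subset G+tB$ holds exactly when $\sigma_K\le\sigma_G+t$ on unit vectors. This gives (2), whose right side depends only on $\operatorname{conv}K$ and $G$. For the other directed distance, use $\max\{\delta,d(x,K)\}=\delta+d(x,K+\delta B)$. □

We first check that methods relying only on a Lipschitz constant do need order $\epsilon^{-D}$ evaluations. Let the convex sets $G(s)$ be indexed by a search domain in $R^D$, with $H(G(s),G(s'))\le L\|s-s'\|$, and put $f(s)=H(K,G(s))$. Such a method stops only when its sample points $s_j$ satisfy

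$$\max_j\big(f(s_j)-L\|s-s_j\|\big)\ge\min_jf(s_j)-\epsilon\quad\text{for all } s \text{ in the domain.} \tag{3}$$

PROPOSITION 1. *Suppose that $F=G(s_0)\subset B$ is a convex body for some interior point $s_0$ of the domain. Then there is a target for which (3) requires $\Omega(\epsilon^{-D})$ sample points.*

*Proof.* Take a ball $x_0+\delta B\subset F$, and let $K$ be $F$ with the interior of this ball removed. If a convex set $G$ contains $x_0$, then $h(G,K)\ge\delta$. If not, a separating hyperplane shows that $h(K,G)\ge\delta$. Hence $f\ge\delta$.

Since $K\subset F$ and $K+\delta B=F+\delta B$, we have $H(K,G)\le\delta$ whenever $H(F,G)\le\delta$. So $f=\delta$ on a ball $O$ of some radius $2\rho$ about $s_0$.

Let $\|s-s_0\|\le\rho$ and $\epsilon<L\rho$. If $s_j\notin O$, then

$$f(s_j)\le\delta+L\,d(s_j,O)\le\delta+L\|s-s_j\|-L\rho .$$

Thus (3) requires some $s_j\in O$ with $\|s-s_j\|\le\epsilon/L$. Comparing volumes gives the result. □

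## 3. An Upper Bound for Families Closed under Scaling

Let $\Sigma$ be a nonempty collection of compact convex sets, each of diameter 1 and containing the origin. In this section

$$\mathcal F\equiv\{c+rC:\ c\in R^N,\ r\ge0,\ C\in\Sigma\}. \tag{4}$$

Let $m(\eta)$ be the least size of an $\eta$-net of $\Sigma$ in the Hausdorff metric. The implicit constants in this section depend only on $N$.

Shrinking $G$ cannot increase $h(G,K)$, and $h(K,G)$ is determined by the convex hull of $K$. So, once the hull is known, only one member of a nested chain of models has to be tested against a given threshold. We show that few chains suffice.

LEMMA 2. *For $0<\eta\le1$, $O(\eta^{1-N})$ evaluations at single points determine a compact convex set $P\subset B$ such that*

$$h(K,G)\le h(P,G)\le h(K,G)+\eta\quad\text{for all compact convex }G.$$

*Proof.* Put $t=1/\eta$. For $y\in B$ and a unit vector $u$,

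$$t+y\cdot u\le\|y+tu\|\le t+y\cdot u+\eta/2 .$$

Hence $s(u)\equiv H(K,\{-tu\})-t$ lies between $\sigma_K(u)$ and $\sigma_K(u)+\eta/2$. Take an $\eta/4$-net $U$ of the unit sphere of size $O(\eta^{1-N})$, and set

$$P=\{y\in B:\ y\cdot u\le s(u)\text{ for all }u\in U\}.$$

Then $K\subset P$. Both support functions are 1-Lipschitz, so $\sigma_P\le\sigma_K+\eta$ on the sphere. Now apply (2). □

The next lemma is a form of the cap covering of Ewald, Larman and Rogers [6]; see also [2]. We include a proof. For a convex body $Z$ and a unit vector $v$, write

$$Z(v,t)\equiv\{z\in Z:\ z\cdot v\ge\sigma_Z(v)-t\},\qquad \kappa\equiv2N+3 .$$

LEMMA 3. *Let $Z=Z_0+B$ with $Z_0\subset2B$ compact and convex, let $0<\eta\le1$, and put $\Delta_v=Z(v,\eta)-Z(v,\eta)$. Then $\eta B\subset\Delta_v$. There is a finite set $V$ of unit vectors such that*

$$\sum_{v\in V}\operatorname{vol}\Delta_v=O(\eta)$$

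*and every cap $Z(u,\eta)$ lies in $Z(v,\kappa\eta)$ for some $v\in V$.*

*Proof.* Each cap $Z(v,\eta)$ contains a ball of diameter $\eta$, which gives the first claim.

A convex body $A$ with centroid $g$ satisfies $-(A-g)\subset N(A-g)$ [16]. So, if $g_v$ is the centroid of $Z(v,\eta)$ and $\lambda=1/(2N+2)$, then

$$g_v+2\lambda\Delta_v\subset Z(v,\eta).$$

Put $M_v=g_v+\lambda\Delta_v$. Choose a maximal set $V$ for which the $M_v$ are disjoint. It is finite, because each $M_v$ contains a ball of radius $\lambda\eta$. All the caps lie in $Z\setminus\operatorname{int}(Z_0+(1-\eta)B)$, which has volume $O(\eta)$ by Steiner's formula. This gives the volume bound.

Given $u$, there are $v\in V$ and $w\in M_u\cap M_v$. For $x\in\Delta_u$ we have $w+\lambda x\in Z$, and so

$$\lambda\,x\cdot v\le\sigma_Z(v)-w\cdot v\le\eta .$$

For $z\in Z(u,\eta)$, take $x=w-z$. We obtain $z\cdot v\ge w\cdot v-\eta/\lambda\ge\sigma_Z(v)-\kappa\eta$. □

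We apply this covering to a Minkowski sum in order to control the support points of several bodies at once. Cap coverings are used for a similar purpose in [6, 7].

LEMMA 4. *Let $P,C\subset B$ be compact and convex, $0<\tau\le6$ and $0<\eta\le1$. There is a set of $O(\eta^{1-N})$ pairs $(a,q)\in R^N\times C$ with the following property. If $0<r\le4$ and $h(P,c+rC)=\tau$, then $\|c+rq-a\|\le\eta$ for one of the pairs.*

*Proof.* Apply Lemma 3 to $Z=P+C+B$. For $v\in V$ choose support points $y_v\in P$ and $q_v\in C$ in the direction $v$, and put $z_v=y_v+q_v+v$. Take the pairs $(a,q_v)$, where $v\in V$ and $a$ runs through a maximal $\eta$-separated subset of

$$y_v-\tau v+11\kappa\Delta_v .$$

Since $\eta B\subset\Delta_v$, this subset has $O(\eta^{-N}\operatorname{vol}\Delta_v)$ points. The total is $O(\eta^{1-N})$.

Suppose that $h(P,c+rC)=\tau$. Choose $y\in P$ at distance $\tau$ from $c+rC$, with nearest point $c+rq$, and write

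$$y=c+rq+\tau u,\qquad\|u\|=1 .$$

Then $q$ is a support point of $C$ in the direction $u$. Since $P\subset c+rC+\tau B$, the point $y$ is a support point of $P$ in the same direction. Hence $y+q+u\in Z(u,\eta)\subset Z(v,\kappa\eta)$ for some $v\in V$.

The three nonnegative numbers $(y_v-y)\cdot v$, $(q_v-q)\cdot v$ and $(v-u)\cdot v$ therefore have sum at most $\kappa\eta$. So the points $y+q_v+v$, $y_v+q+v$ and $y_v+q_v+u$ all lie in $Z(v,\kappa\eta)$. By convexity,

$$Z(v,\kappa\eta)-z_v\subset\kappa\,(Z(v,\eta)-z_v)\subset\kappa\Delta_v .$$

Thus $y-y_v$, $q-q_v$ and $u-v$ belong to the symmetric convex set $\kappa\Delta_v$. It follows that

$$c+rq_v-(y_v-\tau v)=(y-y_v)-r(q-q_v)-\tau(u-v)\in11\kappa\Delta_v ,$$

and one of the points $a$ is within $\eta$ of $c+rq_v$. □

PROPOSITION 2. *Let $0<\delta\le1$ and $0<\eta\le1$. From the set $P$ of Lemma 2 we can construct, without further evaluations, a list of $O(\eta^{1-N}m(\eta))$ members of $\mathcal F$ with the following property. If some $G_0\in\mathcal F$ has $H(K,G_0)\le\delta$, then some $G$ in the list has $H(K,G)\le\delta+6\eta$.*

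*Proof.* Put $\tau=\delta+5\eta$. Include in the list the set $\{p\}$, where $p$ is the center of the smallest ball containing $P$.

For each $C$ in a smallest $\eta$-net of $\Sigma$, and each pair $(a,q)$ given by Lemma 4, consider the sets

$$a+r(C-q),\qquad0\le r\le4 .$$

They increase with $r$, because $q\in C$. Include the smallest one that satisfies $h(P,\cdot)\le\tau+\eta$, if there is one.

Let $G_0=c+rC_0$ have $H(K,G_0)\le\delta$. Then $G_0\subset2B$, so $r\le4$. For a suitable $C$ in the net, $G_1=c+rC$ satisfies

$$h(G_1,K)\le\delta+4\eta,\qquad h(P,G_1)\le\tau .$$

If $h(P,\{c\})\le\tau$, then $H(K,\{p\})=h(K,\{p\})\le h(P,\{p\})\le\tau$, and we are done.

Otherwise, by continuity, there is $r'\in(0,r]$ such that $G_2=c+r'C\subset G_1$ has $h(P,G_2)=\tau$. By Lemma 4, for one of the pairs the set $G_3=a+r'(C-q)$ is a translate of $G_2$ by a vector of length at most $\eta$. Hence

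$$h(G_3,K)\le\delta+5\eta,\qquad h(P,G_3)\le\tau+\eta .$$

The chain of this pair therefore contributes a set $G\subset G_3$ to the list. It satisfies $h(G,K)\le\delta+5\eta$ and $h(K,G)\le h(P,G)\le\delta+6\eta$. □

THEOREM 1. *For the family (4) and $0<\epsilon<1$,*

$$Q(\mathcal F,\epsilon)=O\big(\epsilon^{1-N}\,m(\epsilon/24)\big).$$

*Proof.* Let $\mu$ be the infimum in (1). We maintain the best member evaluated so far, its value $b$, and a number $w$ with $b-\mu\le w$. We start with $\{0\}$, for which $b\le1$, and with $w=1$.

In one round, put $\delta=b-w/2$ and $\eta=w/24$. If $\delta>0$, compute $P$ and evaluate the list of Proposition 2. If $\mu\ge\delta$, then already $b-\mu\le w/2$. If $\mu<\delta$, the list contains a value at most $\delta+6\eta=b-w/4$. In both cases we may update $b$ and replace $w$ by $3w/4$.

We stop when $w\le\epsilon$. A round costs $O(w^{1-N}m(\epsilon/24))$ evaluations, and these bounds form a geometric progression. □

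We remark that Lemma 2 evaluates single points at distance up to $24/\epsilon$ from the origin. All other evaluated sets lie in a fixed bounded region. If $\operatorname{conv}K$ is supplied, the distant points are not needed.

## 4. Finite Sets with Hidden Obstacles

A point $z$ with $d(z,K)=\delta$ acts as an obstacle: no set $G$ with $H(K,G)<\delta$ can contain it. We now place such obstacles near the boundary of a convex body and move them independently, while $\operatorname{conv}K$ and $K+\delta B$ stay fixed. By Lemma 1, the function $\max\{\delta,H(K,\cdot)\}$ on convex sets then carries no information about their positions.

PROPOSITION 3. *Let $F$ be a convex body, $x_1,\dots,x_l\in\partial F$, and $\nu_1,\dots,\nu_l$ unit vectors. Suppose that $\delta>0$ and*

$$x_i-\delta\nu_i+\delta B\subset F,\qquad\|x_i-x_j\|\ge3\delta\quad(i\ne j).$$

*Then there are $\rho\in(0,\delta/20]$ and finite sets $K(z)$ of bounded cardinality, defined for all $z=(z_1,\dots,z_l)$ with $\|z_i-x_i\|\le\rho$, such that*

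(a) *$K(z)\subset F+\frac34\delta B$;*

(b) *$\operatorname{conv}K(z)$ and $K(z)+\delta B$ do not depend on $z$;*

(c) *$d(z_i,K(z))=\delta$ for every $i$;*

(d) *for every $x\in F+\rho B$,*

$$d(x,K(z))\le\delta-\min\Big\{\rho,\ \tfrac1{10}\min_i\|x-z_i\|\Big\}.$$

*Proof.* We surround each $x_i$ by a finite cage $Y_i$, which will move with the obstacle. We then add a fixed set $E$ that conceals the motion.

(1) *The cages.* For every unit vector $w$ there is a unit vector $u$ with $u\cdot\nu_i\le1/4$ and $u\cdot w\ge1/4$. Indeed, if $w\cdot\nu_i\le1/4$, take $u=w$. Otherwise rotate $w$ away from $\nu_i$ until its product with $\nu_i$ equals $1/4$; the angle of rotation is at most $\arccos(1/4)$.

Let $U_i$ be a finite $1/20$-net of $\{u:\|u\|=1,\ u\cdot\nu_i\le1/4\}$. Then $\max_{u\in U_i}u\cdot w\ge\|w\|/5$ for all $w$. Put $Y_i=x_i+\delta U_i$ and $Y=\bigcup_iY_i$. We have

$$d(x_i+w,Y_i)^2\le\delta^2-\tfrac25\delta\|w\|+\|w\|^2 ,$$

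and therefore

$$d(x_i+w,Y_i)\le\delta\quad\text{if }\|w\|\le2\delta/5, \tag{5}$$

$$d(x_i+w,Y_i)\le\delta-\|w\|/10\quad\text{if }\|w\|\le\delta/5 . \tag{6}$$

(2) *The region for the fixed points.* Define the open set

$$W=\{y:\ d(y,F)<\tfrac34\delta,\ \ \|y-x_j\|>\delta\text{ for all }j\}.$$

A point $y=x_i+\delta u\in Y_i$ is at distance $\delta\|u+\nu_i\|\le\delta\sqrt{5/2}<1.6\,\delta$ from $x_i-\delta\nu_i$. So $d(y,F)<0.6\,\delta$. Also $\|y-x_j\|\ge2\delta$ for $j\ne i$. Thus every point close enough to $y$ and outside $x_i+\delta B$ belongs to $W$.

In particular, $y$ is the midpoint of two points of $W$ on a line tangent to that ball. Hence $Y$ lies in the open set $\operatorname{conv}W$.

(3) *A covering property.* Put $T=F\cup(Y+\delta B)$. We claim that

$$d(x,W)<\delta\quad\text{for all }x\in T\setminus\{x_1,\dots,x_l\}. \tag{7}$$

First let $x\in y+\delta B$ with $y\in Y_i$. Put $\alpha=x-y$ and $\beta=x_i-y$. Then $\|\alpha\|\le\delta=\|\beta\|$ and $\alpha\ne\beta$, so $\alpha\cdot\beta<\delta^2$. Consider $y_s=y+s(\alpha-\beta)$ for small $s>0$.

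Since $(\alpha-\beta)\cdot\beta<0$, we have $\|y_s-x_i\|>\delta$, and so $y_s\in W$. We also have $\|y_s-x\|<\delta$. This is clear if $\|\alpha\|<\delta$, and it follows from $(\alpha-\beta)\cdot\alpha>0$ if $\|\alpha\|=\delta$.

Next let $x\in F\setminus(Y+\delta B)$ with $x\notin W$. By (5), $2\delta/5<\|x-x_i\|\le\delta$ for some $i$. Take the point at distance $1.1\,\delta$ from $x_i$ on the ray through $x$. It is within $0.7\,\delta$ of $x$, and it belongs to $W$. This proves (7).

(4) *The sets $K(z)$.* Let $T'$ be the compact set of points of $T$ at distance at least $\delta/10$ from every $x_i$. By (7) and step (2), there is a finite set $E\subset W$ such that $d(\cdot,E)<\delta$ on $T'$ and $Y\subset\operatorname{int}\operatorname{conv}E$. Choose $\rho\in(0,\delta/20]$ so small that

$$d(\cdot,E)\le\delta-2\rho\ \text{ on }T',\qquad d(x_i,E)\ge\delta+\rho\ \text{ for all }i,\qquad Y+\rho B\subset\operatorname{conv}E .$$

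Define

$$K(z)=E\cup\bigcup_i\,(Y_i+z_i-x_i).$$

Its convex hull is $\operatorname{conv}E$, which gives (a) and the first half of (b).

The points of the $i$th cage are at distance exactly $\delta$ from $z_i$. Those of $E$ are at distance at least $\delta$, and those of the other cages at distance at least $2\delta-2\rho$. This gives (c).

We prove the inequality in (d) on the larger set $T+\rho B$. Let $\|x-x'\|\le\rho$ with $x'\in T$. If $x'\in T'$, then $d(x,E)\le\delta-\rho$. Otherwise $\|x-z_i\|\le\delta/10+2\rho\le\delta/5$ for some $i$, and (6) applies to the translated cage.

In particular, $T+\rho B\subset K(z)+\delta B$. On the other hand, the $\delta$-neighborhood of each translated cage lies in $T+\rho B$. Hence

$$K(z)+\delta B=(E+\delta B)\cup(T+\rho B),$$

which completes the proof of (b). □

## 5. Lower Bounds on the Number of Evaluations

Let $K_0\subset\operatorname{int}B$ be a convex body with centroid $0$, and let $\Gamma$ be a closed subgroup of $SO(N)$. Define

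$$\mathcal C_\Gamma\equiv\{RK_0+t:\ R\in\Gamma,\ t\in R^N\},\qquad \mathcal S_\Gamma\equiv\{rRK_0+t:\ r\ge0,\ R\in\Gamma,\ t\in R^N\}.$$

We treat three cases together. Each comes with a closed group $\mathcal G$ of invertible affine maps and a convex body $F$.

- $\mathcal F=\mathcal C_\Gamma$. The group consists of the maps $x\mapsto Rx+t$, and $F=K_0$.
- $\mathcal F=\mathcal S_\Gamma$. The group consists of the maps $x\mapsto rRx+t$ with $r>0$, and $F=K_0$.
- $\mathcal F=\mathcal A$. The group consists of the affine maps with positive diagonal linear part, and $F$ is an axis-parallel cube in $\operatorname{int}B$.

We call the first the *rigid case* and the other two the *scaling cases*. In each case $\mathcal F$ is invariant under $\mathcal G$, and its members with interior points form the orbit $\mathcal GF$.

### 5.1. LOCAL COORDINATES

Regard the Lie algebra $\mathfrak g$ of $\mathcal G$ as a normed space of vector fields $\xi(x)=Ax+b$, with constant divergence $\operatorname{div}\xi=\operatorname{tr}A$. The flow at time one satisfies $e^\xi x=x+\xi(x)+O(\|\xi\|^2)$ on bounded sets, as $\xi\to0$.

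Let $\mathfrak h$ be the Lie algebra of the stabilizer $\mathcal G_F$ of $F$, and fix a linear complement $\mathfrak m$ of $\mathfrak h$. The *number of parameters* of $\mathcal F$ is $D\equiv\dim\mathfrak m$.

LEMMA 5. (a) *For every $\theta>0$, each $G\in\mathcal F$ sufficiently close to $F$ has the form $e^\zeta F$ with $\zeta\in\mathfrak m$ and $\|\zeta\|\le\theta$.*

(b) *There is $c_0$ such that, for all sufficiently small $\xi,\xi',\zeta,\zeta'\in\mathfrak m$,*

$$e^\xi e^\zeta F=e^{\xi'}e^{\zeta'}F\quad\Longrightarrow\quad\|\xi-\xi'\|\le c_0(\|\zeta\|+\|\zeta'\|).$$

*Proof.* The map $\zeta\mapsto e^\zeta\mathcal G_F$, for small $\zeta\in\mathfrak m$, gives local coordinates on the manifold $\mathcal G/\mathcal G_F$.

Let $G_j\to F$. For large $j$ the convex sets $G_j$ contain a fixed ball and lie in another one. So $G_j=g_jF$ with $g_j$ and $g_j^{-1}$ bounded. Every limit point of $(g_j)$ belongs to $\mathcal G_F$. Hence the cosets $g_j\mathcal G_F$ converge to $\mathcal G_F$, which proves (a).

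The action is smooth, so $e^\xi e^\zeta F=e^{\psi(\xi,\zeta)}F$ for a smooth $\mathfrak m$-valued map $\psi$ with $\psi(\xi,0)=\xi$. Thus $\|\psi(\xi,\zeta)-\xi\|\le c_0\|\zeta\|$, and (b) follows. □

In the rigid case, every field in $\mathfrak g$ has divergence zero.

In the scaling cases, choose $q_+,q_-\in F$ at distance $\operatorname{diam}F$, and let $n$ be the unit vector from $q_-$ to $q_+$. Then $q_\pm$ is the only support point of $F$ in the direction $\pm n$. Moreover,

$$(\xi(q_+)-\xi(q_-))\cdot n=\frac{\operatorname{diam}F}{N}\,\operatorname{div}\xi\qquad(\xi\in\mathfrak g). \tag{8}$$

For $\mathcal S_\Gamma$ this holds because $A$ is a scalar matrix plus a skew-symmetric one. For $\mathcal A$ it holds because $A$ is diagonal and the coordinates of $n$ are $\pm1/\sqrt N$.

### 5.2. IMMOBILIZATION BY FINITELY MANY POINTS

Call $x\in\partial F$ *regular* if it lies on a ball of positive radius contained in $F$. Such a point has a unique outer unit normal $\nu(x)$. By Alexandrov's theorem, the boundary of a convex body is twice differentiable almost everywhere [16], so almost every boundary point is regular.

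The use of the divergence theorem in the next proof follows the theory of frictionless grasps [12].

LEMMA 6. *There are distinct regular points $x_1,\dots,x_l$, different from $q_\pm$ in the scaling cases, whose normals $\nu_i$ satisfy*

$$\max_i\,\xi(x_i)\cdot\nu_i>0\quad\text{for all }\xi\in\mathfrak m\setminus\{0\}\text{ with }\operatorname{div}\xi\ge0 .$$

*Proof.* Fix such a field $\xi$, and suppose that $\xi\cdot\nu\le0$ almost everywhere on $\partial F$. Since $\int_{\partial F}\xi\cdot\nu=\operatorname{vol}(F)\operatorname{div}\xi\ge0$, we get $\operatorname{div}\xi=0$ and $\xi\cdot\nu=0$ almost everywhere.

For a smooth function $\chi$, put $\chi_t=\chi\circ e^{t\xi}$. Then $\partial_t\chi_t=\operatorname{div}(\chi_t\xi)$, so $\int_F\chi_t$ does not depend on $t$. The flow preserves volume, so $\int_{e^{t\xi}F}\chi=\int_F\chi$. As $\chi$ is arbitrary, $e^{t\xi}F=F$ for all $t$. This gives $\xi\in\mathfrak h$, a contradiction.

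Therefore $\xi(x)\cdot\nu(x)>0$ at some regular point $x$ other than $q_\pm$. This inequality persists for nearby fields. Compactness of $\{\xi\in\mathfrak m:\|\xi\|=1,\ \operatorname{div}\xi\ge0\}$ finishes the proof. □

These points immobilize $F$ unless it shrinks. In the scaling cases, two further conditions prevent shrinking.

LEMMA 7. *There is $\theta>0$ with the following property. Let $\zeta\in\mathfrak m$, $\|\zeta\|\le\theta$ and $s>0$. Suppose that*

(i) *$x_i+s\nu_i\notin e^\zeta F$ for every $i$;*

(ii) *in the scaling cases, there are vectors $n_\pm$ with $\|n_\pm\mp n\|\le\theta$ and $\sigma_{e^\zeta F}(n_\pm)\ge\sigma_F(n_\pm)-s$.*

*Then $\|\zeta\|\le s/\theta$.*

*Proof.* Otherwise there are counterexamples $\zeta_j,s_j,n_{\pm,j}$ with $\zeta_j\to0$, $s_j/\|\zeta_j\|\to0$ and $n_{\pm,j}\to\pm n$. We may assume that $\zeta_j/\|\zeta_j\|$ tends to a unit vector $\xi\in\mathfrak m$.

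By (i), the point

$$e^{-\zeta_j}(x_i+s_j\nu_i)=x_i-\|\zeta_j\|\,(\xi(x_i)+o(1))$$

is not in $F$. Since $x_i$ is regular, $\xi(x_i)\cdot\nu_i\le0$ for every $i$. By Lemma 6, $\operatorname{div}\xi<0$. In the rigid case this is already a contradiction.

In the scaling cases, choose $y_j\in F$ such that $e^{\zeta_j}y_j$ is a support point of $e^{\zeta_j}F$ in the direction $n_{+,j}$. Every limit point of $(y_j)$ is a support point of $F$ in the direction $n$, so $y_j\to q_+$. By (ii),

$$(e^{\zeta_j}y_j-y_j)\cdot n_{+,j}\ge-s_j .$$

Dividing by $\|\zeta_j\|$ and passing to the limit gives $\xi(q_+)\cdot n\ge0$. In the same way, $\xi(q_-)\cdot n\le0$. Now (8) gives $\operatorname{div}\xi\ge0$, again a contradiction. □

### 5.3. THE HARD TARGETS

THEOREM 2. *As $\epsilon\to0$, we have $Q^{\rm r}(\mathcal F,\epsilon)=\Omega(\epsilon^{-D})$ in the rigid case and $Q^{\rm r}(\mathcal F,\epsilon)=\Omega(\epsilon^{-(D-2)})$ in the scaling cases, with constants depending on $\mathcal F$. The bounds hold even for finite targets whose cardinality is bounded independently of $\epsilon$ and whose convex hull is known to the algorithm.*

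*Proof.* Take the points $x_i$ from Lemma 6 and $\theta$ from Lemma 7. Fix $\delta>0$ so small that Proposition 3 applies to these points, that $F+\delta B\subset B$, and that the conclusion of Lemma 5(a) holds whenever $H(G,F)\le4\delta$. Let $\rho$ and $K(z)$ be given by Proposition 3.

In the rigid case put $X=\emptyset$. In the scaling cases put $p_\pm=q_\pm\pm\delta n$ and $X=\{p_+,p_-\}$. The unique point of $F$ nearest to $p_\pm$ is $q_\pm$, so $\|p_\pm-x_i\|>\delta$ for all $i$.

For $\xi\in\mathfrak m$, write $g=e^\xi$, let $J$ be the linear part of $g$, and put

$$z_i=g(x_i+40\epsilon\nu_i),\qquad K_\xi=K(z)\cup X .$$

By continuity, there is an open ball $O\subset\mathfrak m$ about $0$ such that the following hold for all $\xi\in O$ and all sufficiently small $\epsilon$.

- The map $g^{-1}$ is 2-Lipschitz, $H(gF,F)\le\rho$, and $2\epsilon\le\rho$.
- For all $i$, $\|z_i-x_i\|\le\rho$, and $\|z_i-p\|\ge\delta$ for $p\in X$.
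- In the scaling cases, the unit vector $u_\pm$ pointing to $p_\pm$ from its nearest point in $gF$ satisfies $\|J^Tu_\pm\mp n\|\le\theta$.
- Lemma 5(b) applies when $\xi,\xi'\in O$ and $\|\zeta\|,\|\zeta'\|\le40\epsilon/\theta$.

In particular, $K_\xi$ is defined and lies in $B$. In the rigid case, call every $\xi\in O$ *admissible*. In the scaling cases, call $\xi\in O$ admissible if

$$d(p_+,gF)=d(p_-,gF)=\delta-2\epsilon . \tag{9}$$

For admissible $\xi$, define

$$\mathcal W_\xi\equiv\{G\in\mathcal F:\ H(K_\xi,G)<\delta\}.$$

(1) *Every solution of problem (1) for $K_\xi$ lies in $\mathcal W_\xi$.* By Proposition 3(a), $h(K(z),gF)\le\frac34\delta+\rho\le\delta-2\epsilon$. The points of $X$ satisfy the same bound by (9).

Since $d(x_i+40\epsilon\nu_i,F)=40\epsilon$, we have $d(z_i,gF)\ge20\epsilon$. Proposition 3(d) now gives $h(gF,K_\xi)\le\delta-2\epsilon$. Hence $H(K_\xi,gF)\le\delta-2\epsilon$, and every solution has value at most $\delta-\epsilon$.

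(2) *Every $G\in\mathcal W_\xi$ has the form $e^\xi e^\zeta F$ with $\zeta\in\mathfrak m$ and $\|\zeta\|\le40\epsilon/\theta$.* The triangle inequality gives $H(G,gF)<2\delta$, so $H(g^{-1}G,F)\le4\delta$. Thus $g^{-1}G=e^\zeta F$ with $\|\zeta\|\le\theta$.

By Proposition 3(c) and the choice of $O$, $d(z_i,K_\xi)=\delta$. So $z_i\notin G$, which is condition (i) of Lemma 7 with $s=40\epsilon$.

In the scaling cases, $d(p_\pm,G)<\delta$, and (9) gives

$$\sigma_G(u_\pm)>p_\pm\cdot u_\pm-\delta=\sigma_{gF}(u_\pm)-2\epsilon .$$

For every compact set $A$ we have $\sigma_{gA}(u)=\sigma_A(J^Tu)+g(0)\cdot u$. So condition (ii) holds with $n_\pm=J^Tu_\pm$. Lemma 7 proves the claim.

By Lemma 5(b), $\mathcal W_\xi$ and $\mathcal W_{\xi'}$ are therefore disjoint when $\|\xi-\xi'\|\ge c_1\epsilon$, where $c_1=1+80c_0/\theta$.

(3) *There are many disjoint sets $\mathcal W_\xi$.* In the rigid case, a grid in $O$ gives $M=\Omega(\epsilon^{-D})$ admissible points at mutual distances at least $c_1\epsilon$.

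In the scaling cases, define near $0\in\mathfrak g$

$$\phi_\pm(\xi)=\min_{y\in F}\|p_\pm-e^\xi y\|,\qquad\phi=(\phi_+,\phi_-).$$

Here a smooth function is minimized over a fixed compact set, and the minimizer is unique. By Danskin's theorem [4], the minimum is then continuously differentiable, and its derivative is the partial derivative at the minimizer. Thus

$$\phi(0)=(\delta,\delta),\qquad d\phi(0)\,\xi=\big(-\xi(q_+)\cdot n,\ \xi(q_-)\cdot n\big).$$

The fields $\xi(x)=n$ and $\xi(x)=x-q_-$ show that $d\phi(0)$ has rank 2. It vanishes on $\mathfrak h$, where $\phi$ is constant. So its restriction to $\mathfrak m$ has rank 2.

Choose a linear map $\pi:\mathfrak m\to R^{D-2}$ of norm at most 1 such that $(d\phi(0),\pi)$ is invertible on $\mathfrak m$. By the inverse function theorem, $(\phi,\pi)(O)$ contains a neighborhood of $(\delta,\delta,0)$. Take one preimage of each point $(\delta-2\epsilon,\delta-2\epsilon,y)$, where $y$ runs through a grid of mesh $c_1\epsilon$ in a fixed small ball about $0$. This gives $M=\Omega(\epsilon^{-(D-2)})$ admissible points at mutual distances at least $c_1\epsilon$.

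(4) *Counting evaluations.* By Proposition 3(b), neither $\operatorname{conv}K_\xi$ nor $K_\xi+\delta B$ depends on $\xi$. By Lemma 1, the same is true of

$$f(G)\equiv\max\{\delta,H(K_\xi,G)\},\qquad G\in\mathcal F .$$

Outside $\mathcal W_\xi$ we have $H(K_\xi,G)=f(G)$.

Consider an algorithm that makes at most $Q$ evaluations. Fix its random choices and answer its queries according to $f$. Its queries and its output together meet at most $Q+1$ of the $M$ disjoint sets $\mathcal W_\xi$. For each remaining $\xi$, the run on the target $K_\xi$ is identical, and it fails by step (1).

So the success probability, averaged over the $M$ targets, is at most $(Q+1)/M$. Hence $Q\ge2M/3-1$. □

## 6. Evaluation Complexity of the Parametrized Set Families

We say that $\mathcal F$ has *exponent* $\alpha$ if both $Q(\mathcal F,\epsilon)$ and $Q^{\rm r}(\mathcal F,\epsilon)$ are $\Theta(\epsilon^{-\alpha})$ as $\epsilon\to0$, with constants depending on $\mathcal F$.

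### 6.1. AXIS-PARALLEL BOXES

THEOREM 3. *The family $\mathcal A$, which has $2N$ parameters, has exponent $2N-2$.*

*Proof.* The lower bound is Theorem 2. The family has the form (4), where $\Sigma$ consists of the boxes $\prod_i[0,d_i]$ with $d_i\ge0$ and $\|d\|=1$. Two of these are at Hausdorff distance at most $\|d-d'\|$, so $m(\eta)=O(\eta^{1-N})$. Theorem 1 gives the upper bound. □

### 6.2. RIGID MOTIONS OF A CONVEX BODY

Let $K_0$ and $\Gamma$ be as in Section 5, and put

$$\Gamma_0=\{R\in\Gamma:RK_0=K_0\},\qquad k=\dim\Gamma-\dim\Gamma_0 .$$

A similarity that preserves $K_0$ has ratio 1 and fixes the centroid. So $\mathcal C_\Gamma$ has $N+k$ parameters and $\mathcal S_\Gamma$ has $N+k+1$.

The quotient $\Gamma/\Gamma_0$ is a compact manifold of dimension $k$, and $H(RK_0,R'K_0)\le\|R-R'\|$. Hence

$$\{RK_0:R\in\Gamma\}\ \text{ has an $\eta$-net of size }O(\eta^{-k}). \tag{10}$$

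THEOREM 4. *For every convex body $K_0\subset\operatorname{int}B$ with centroid $0$ and every closed subgroup $\Gamma$ of $SO(N)$, the family $\mathcal C_\Gamma$ has exponent $N+k$. In particular, if $K_0$ is a polytope, the family of all its rigid images has exponent $N(N+1)/2$.*

*Proof.* The lower bound is Theorem 2. Since $H(K,K_0)\le2$, only members contained in $3B$ need be considered, and these have $t\in3B$. Evaluate all combinations of an $\epsilon/2$-net of $3B$ with an $\epsilon/2$-net from (10), and output the best. □

### 6.3. BALLS AND SIMILAR COPIES OF A CONVEX BODY

THEOREM 5. *Under the hypotheses of Theorem 4, the family $\mathcal S_\Gamma$ has exponent $N+k-1$. In particular, the family $\mathcal B$ has exponent $N-1$, and so does the family of homothets $rK_0+t$, $r\ge0$, of any convex body.*

*Proof.* The lower bound is Theorem 2. For the upper bound, apply Theorem 1 to $\Sigma=\{RK_0/\operatorname{diam}K_0:R\in\Gamma\}$ and use (10). The last statement is the case $\Gamma=\{I\}$, since translating and rescaling $K_0$ does not change its family of homothets. □

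We remark that

- Theorems 4 and 5 together show that, for every convex body, allowing scaling lowers the exponent by exactly one.
- The three theorems remain true if $\operatorname{conv}K$ is supplied and evaluations are confined to a sufficiently large fixed ball. This follows from Theorem 2 and the remark after Theorem 1.
- The lower bounds concern algorithms that see the values of $H$, and possibly the convex hull. They do not apply to algorithms that read the coordinates of $K$ or receive the two directed distances separately.

## 7. Conclusion

For convex models and arbitrary compact targets in the unit ball, we have found the exact order of the number of distance evaluations for the three matching problems of [11].

For rigid motions, no Lipschitz constant, branching rule or randomization improves on the order of a uniform grid. Nor does a search domain computed from the convex hull of the target, for instance from its circumcenter and bounding box. For balls, boxes and similar copies, nested chains of models remove exactly two from the exponent, a gain that the Lipschitz stopping test (3) cannot achieve.

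We have not determined the exponent for ellipsoids, where Theorem 1 gives only an upper bound, or for scaled copies of non-convex models. The cost of the computations between evaluations also remains to be studied.
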